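# On the Well-Founded Semantics without Signings

Claude

*Autonomous unpublished manuscript*

## Abstract

Maher showed that, when a logic program has a signing, the positive part of a predicate under the well-founded semantics can be obtained while keeping just one part, positive or negative, of each predicate. We strengthen this result with two theorems, neither of which assumes a signing.

The first concerns evaluations that keep a chosen set of parts and unfold the others to a fixed depth. It gives a necessary and sufficient condition for such an evaluation to be correct on all programs with a given dependency graph. Maher's result, and his comparison of the well-founded and Fitting semantics, are special cases.

The second goes below the one bit per atom that a signing achieves. For finite ground programs of length $m$, with $n$ atoms and rule bodies of bounded size, the well-founded value of an atom can be found deterministically with $o(n)+O(\log m)$ bits of working memory. This covers every fixed Datalog$^\neg$ program. The time bound we obtain is $2^{o(n)}m^{O(1)}$, rather than polynomial.

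## 1 Introduction

A signing splits the predicates of a logic program into two classes, so that positive dependencies stay inside a class and negative ones cross over. Kunen (1989) devised signings in order to relate the two-valued and three-valued models of the completion. Dung (1992) and Turner (1993) applied them to stable models. Maher (2021) applied them to query answering. He proved that, in a signed program, the true atoms of a predicate $p$ under the well-founded semantics can be derived from only the true atoms, or only the false atoms, of each predicate. He also gave a further condition under which Fitting's semantics yields the same true atoms of $p$.

Maher's theorem reduces the record kept during evaluation from two literals per atom to one. Two questions remain. When exactly can parts of predicates be left out? And must as much as one bit per atom be kept?

We answer the first question for a family of operators that includes Maher's and Fitting's (Theorem 8). The condition is necessary and sufficient for correctness on all programs with a given dependency graph, in the spirit of the structural results of Papadimitriou and Yannakakis (1997). It shows that Maher's own operator works for many propositional programs that have no signing. It also shows that, with bounded unfolding, one part of each predicate is enough whenever *every* cycle of a finite dependency graph violates the chosen signs.

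The answer to the second question is no. For every finite ground program with bodies of bounded size, signed or not, a vanishing fraction of a bit per atom suffices, at the price of extensive recomputation (Theorem 12). To our knowledge this is new even for signed programs. The algorithms of Van Gelder (1989), Berman et al. (1995) and Lonc and Truszczyński (2001) aim at speed, and store the sets they compute. The simulations of Hopcroft et al. (1977) and Williams (2025) turn Turing machine time $t$ into space $O(t/\log t)$ and $O(\sqrt{t\log t})$ respectively. Since $t$ is at least the size of the ground program, they give nothing below $n$ for a program with $n$ atoms and $n^2$ rules.

Section 2 fixes definitions and lists the tools we borrow. Section 3 gives two reformulations of the well-founded semantics, one for each theorem, and Section 4 proves the theorems. The appendix proves a variant of a known pebbling bound.

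## 2 Preliminaries

We treat syntax first, then semantics, and then computation in small space.

### 2.1 Syntax and Structure of Logic Programs

We use the setting of Maher (2021). The predicates of a program $P$ are divided into a *floor*, whose meaning is fixed by a 3-valued interpretation $I$, and a set $\mathcal Q$ of predicates to be evaluated. Unless the floor is mentioned, atoms and literals are ground and have their predicate in $\mathcal Q$. A *proposition* is a predicate of arity 0.

The *dependency graph* $\mathcal G$ has the predicates of $\mathcal Q$, with their arities, as vertices. It has an edge $q\to r$ of sign $+1$ (respectively $-1$) if $r$ occurs positively (negatively) in the body of a rule for $q$. We allow $\mathcal G$ to be infinite, so $ground(P)$ may itself be treated as a propositional program. A function $s:\mathcal Q\to\{+1,-1\}$ *violates* an edge $q\to r$ of sign $j$ if $s(r)\ne j\cdot s(q)$. It is a *signing* if it violates no edge.

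The *parts* $p^{+1}$ and $p^{-1}$ of $p$ are the sets of all its positive and all its negative literals. We identify a set of parts with its union. The *half* determined by $s$ is $D_s=\{p^{s(p)} : p\in\mathcal Q\}$.

The *part graph* has an edge $q^i\to r^{ij}$ for each $i=\pm1$ and each edge $q\to r$ of sign $j$. Walks may repeat vertices and may be infinite. We cut a walk in the part graph into *blocks*: each positive position is a block by itself, and each maximal run of negative positions is a block. The walk is *admissible* if it has finitely many blocks and no proposition occurs in two different blocks.

### 2.2 Semantics of Logic Programs

Consider a ground rule with head $a$, and let $B$ be the set of its non-floor body literals. If all its floor literals are true in $I$, we call $B$ a *body of* $a$. If none of them is false in $I$, we call the set of complements of the members of $B$ a *clause of* $a$. For any set $X$ of literals, let

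$$\Phi^+(X)=\{a : \text{some body of } a \text{ is contained in } X\},$$
$$\Phi^-(X)=\{\mathit{not}\ a : X \text{ meets every clause of } a\},$$

and $\Phi(X)=\Phi^+(X)\cup\Phi^-(X)$.

A set $Y$ of negative literals is *unfounded* wrt $X$ if $Y\subseteq\Phi^-(X\cup Y)$. Let $\mathcal U(X)$ be the union of these sets, which is itself unfounded, and let $\mathcal W(X)=\Phi^+(X)\cup\mathcal U(X)$. These operators are monotonic. The semantics of Fitting (1985) is $\mathit{lfp}(\Phi)$. The *well-founded semantics* is $\mathit{WF}=\mathit{lfp}(\mathcal W)$, and it never contains both $a$ and $\mathit{not}\ a$ (Van Gelder et al. 1991).

A *justification* of a set $S$ of literals is a directed graph on $S$, with an ordinal *rank* for each literal, such that:

- the successors of an atom $a$ form a body of $a$;
- the successors of $\mathit{not}\ a$ are obtained by choosing a literal from each clause of $a$;
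- rank never increases along an edge, and it decreases unless both ends are negative.

We call $S$ *justified* if it has a justification. The next lemma is a form of the characterizations of Denecker and De Schreye (1993) and Hitzler and Wendt (2002).

**Lemma 1.**

1. *If $S$ is justified, $T\subseteq\Phi^+(S)$, and $Y$ is unfounded wrt $S$, then $S\cup T\cup Y$ is justified.*
2. *$\mathit{WF}$ is the largest justified set.*

*Proof.* For Part 1, give the new literals a common rank above all the old ones. Choose the successors of new atoms in $S$, and those of new negative literals in $S\cup Y$.

In this way each stage of the iteration of $\mathcal W$ receives a justification extending those of the earlier stages. Their union justifies $\mathit{WF}$. Conversely, let $S$ be justified, and suppose its literals of rank below $\alpha$ are in $\mathit{WF}$. Then its atoms of rank $\alpha$ are in $\Phi^+(\mathit{WF})$, and its negative literals of rank $\alpha$ form an unfounded set wrt $\mathit{WF}$. By induction, $S\subseteq\mathit{WF}$. ∎

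### 2.3 Computation in Small Space

Whenever space is discussed, $k\ge1$ is fixed and $P$ is a finite ground program with at most $k$ non-floor literals in each rule body. It has $n$ atoms and $N=2n$ literals. Procedures consult $P$ through an oracle that tells whether a given set is a body, or a clause, of a given atom. Space is measured in bits.

In this context a *clause* is any set of at most $k$ literals, and a *family* is a set of clauses. A family is *sound for* $S$ if $S$ meets each of its members. It *covers* every clause that contains one of its members. A *matching* is a family of pairwise disjoint nonempty clauses. An *$r$-sunflower* consists of $r$ clauses that properly contain a common nonempty set, the *core*, and are pairwise disjoint outside it.

We use four known facts.

- **(F1)** Connectivity between two vertices of an undirected graph with $v$ vertices is decidable deterministically in space $O(\log v)$ (Reingold 2008).
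- **(F2)** A maximal independent set of a graph can be computed in deterministic NC (Luby 1986), and hence in polylogarithmic space (Borodin 1977). Applied to the intersection graph of a family of nonempty clauses, this gives a maximal matching, which we call *canonical*. It has at least $1/k$ times as many members as any matching in the family.
- **(F3)** Let $r\ge2$. If a literal lies in more than $k\cdot k!\,r^k$ members of a family, then the family contains an $r$-sunflower. This is the lemma of Erdős and Rado (1960), applied to those members that have the most frequent size.
- **(F4)** By listing gaps, a set of at most $\delta N$ literals can be written, and membership in it tested, within $\lambda(\delta)N+O(\log N)$ bits. Here $0<\delta\le1$ and $\lambda(\delta)=C\delta\log_2(4/\delta)$ for a constant $C$. Note that $\lambda(\delta)\to0$ as $\delta\to0$.

Fix a programming language with bit arrays and procedure calls. The *cost* of a set or family, *given* some oracles, is the least $b$ such that membership in it is decided by a procedure whose length plus work space is at most $b$. The procedure may call those oracles and the oracle for $P$. We take $C$ large enough that (F4) also bounds the cost of a listed set.

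Costs add up, because oracles can be replaced by procedures. Suppose each of a bounded number of objects has cost $b_i$, given some oracles $\mathcal O$ and the earlier objects. Then together they have cost at most $\sum b_i+o(N)$ given $\mathcal O$. Boolean operations, searches over a bounded number of clauses, and canonical matchings cost $o(N)$.

Finally, we need the reversible pebble game of Bennett (1989). For a vertex $x$ of a directed graph, let $\mathit{pre}(x)$ be the set of vertices that lie outside the strongly connected component of $x$ and receive an edge from that component. A *move* adds $x$ to, or removes $x$ from, a set containing $\mathit{pre}(x)$.

**Lemma 2.** *Let $g\ge1$ be an integer. Suppose a directed graph has at most $N$ vertices, out-degree at most $d$, and strongly connected components of size at most $N/2^g$. Then any singleton can be reached from $\emptyset$ by moves through sets of size at most $(3d+4)N/\sqrt g$.*

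The proof is in the appendix.

## 3 Alternative formulations of the well-founded semantics

The first formulation restricts the semantics to selected parts. The second represents each stage of the evaluation by a short description.

### 3.1 Keeping Selected Parts

Let $D$ be a set of parts, those to be kept. Let $Z\subseteq D$ be a set of negative parts, those in which unfounded sets are sought. Let $h\ge0$ be an integer. For sets of literals $X\subseteq D$ and $Y\subseteq Z$, define the increasing sequences

$$X^0=X,\qquad X^{i+1}=X\cup(\Phi(X^i)\setminus D),$$
$$Y^0=Y,\qquad Y^{i+1}=Y\cup(\Phi^-(X^i\cup Y^i)\setminus D),$$

and the monotonic operator

$$\mathcal V(X)=\mathcal V_{D,Z,h}(X)=(\Phi(X^h)\cap D)\ \cup\ \bigcup\{Y\subseteq Z : Y\subseteq\Phi^-(X^h\cup Y^h)\}.$$

Thus a literal outside $D$ is tested by unfolding its definition at most $h$ times. For a finite program, membership in $X^h$ and $Y^h$ is a first-order condition on $X$, $Y$ and the floor, so no table is needed for any part outside $D$.

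**Lemma 3.** $\mathit{lfp}(\mathcal V)\subseteq\mathit{WF}$.

*Proof.* It suffices to show $\mathcal V(X)\subseteq\mathit{WF}$ for $X=\mathit{WF}\cap D$. Since $\Phi(\mathit{WF})\subseteq\mathit{WF}$, both $X^h$ and $\Phi(X^h)$ lie in $\mathit{WF}$. Suppose $Y\subseteq\Phi^-(X^h\cup Y^h)$. By construction $Y^h\setminus Y$ also lies in $\Phi^-(X^h\cup Y^h)$. So $Y^h$ is unfounded wrt $X^h$, and $Y\subseteq\mathit{WF}$. ∎

Maher's operator $\mathcal{UU}^s$ corresponds to $D=D_s$ and $h=0$, with $Z$ consisting of all the negative parts in $D_s$. It differs from this $\mathcal V$ only in using *circular* unfounded sets, those in which every atom has a clause that $X$ misses.

The two iterations have the same limit. In one direction, $\mathcal{UU}^s(X)\subseteq\mathcal V(X)$. In the other, suppose $X$ is closed under $\mathcal{UU}^s$ and $Y\subseteq Z$ is unfounded wrt $X$. Then $Y\setminus X$ is unfounded and circular, hence empty. So $X$ is closed under $\mathcal V$.

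### 3.2 Short Descriptions of Justified Sets

We now adopt the conventions of Section 2.3. Lemma 2 cannot be applied directly to a justification, because a negative literal may have many successors and a component may be large.

The next two lemmas remove the first obstacle. They adapt the sunflower method of the sparsification lemma (Impagliazzo et al. 2001) and the short fingerprints of the container method (Balogh et al. 2015; Saxton and Thomason 2015). The additional requirement here is that the description must be decodable in small space.

**Lemma 4.** *Let $0\le j\le k$ and $0<\varepsilon<1$. There is $\gamma>0$ such that the following holds for all large $N$. For every set $S$ of literals and all oracles $\mathcal O$, there is a family $\mathcal K$, sound for $S$ and of cost at most $\varepsilon N$ given $\mathcal O$, such that:*

$(*)$ *if $\mathcal L$ is a family of clauses of size at most $j$, sound for $S$ and of cost at most $\gamma N$ given $\mathcal O$ and $\mathcal K$, then $\mathcal L$ contains no matching of $\varepsilon N$ or more clauses that $\mathcal K$ does not cover.*

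*Proof.* "Sound" will mean sound for $S$. We use induction on $j$. For $j=0$ a sound $\mathcal L$ is empty, and we take $\mathcal K=\emptyset$.

Let $j\ge1$, $\alpha=\varepsilon/k$ and $\beta=\alpha/(8k)$. The induction hypothesis for $j-1$ and $\beta$ gives $\gamma'$ and $\mathcal K'$, and we may assume $\gamma'\le\varepsilon$. Choose $\delta\in(0,\beta]$ with $\lambda(\delta)\le\gamma'/8$. For $r\ge2$ put $\Delta=k\cdot k!\,r^k$ and $\mu=\lceil4\Delta/\alpha\rceil$. Since $\mu$ grows polynomially in $r$, we can fix $r$ so that

$$\frac{Ck}{r}\log_2\frac{4k^2r\mu}{\delta}\le\frac{\gamma'}4. \tag{1}$$

Let $\gamma=\gamma'/(4\mu)$.

Start with $\mathcal K=\mathcal K'$. Whenever some $\mathcal L$ refutes $(*)$, add to $\mathcal K$ the canonical matching of the uncovered members of $\mathcal L$. This matching has at least $\alpha N$ members. If $(*)$ holds after fewer than $\mu$ additions, we are done, since the cost is at most $(\beta+\gamma'/4+o(1))N\le\varepsilon N$.

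Otherwise, let $\mathcal H$ be the union of the first $\mu$ matchings. No clause is added twice, so $|\mathcal H|\ge\alpha\mu N$. Each literal lies in at most $\mu$ members of $\mathcal H$. The family $\mathcal H$ is sound, none of its members is covered by $\mathcal K'$, and its cost given $\mathcal O$ and $\mathcal K'$ is at most $(\gamma'/4+o(1))N$.

We shall find a sound matching of at least $\beta N$ proper subsets of members of $\mathcal H$, of cost at most $\gamma'N/2$ given $\mathcal H$. Its clauses have size at most $j-1$ and are not covered by $\mathcal K'$. This contradicts the choice of $\mathcal K'$ and completes the proof.

We grow a sound matching $\mathcal M$ of such subsets in rounds, starting from $\emptyset$. Suppose $|\mathcal M|<\beta N$, and let $\mathcal H'$ consist of the members of $\mathcal H$ disjoint from $\bigcup\mathcal M$. Then $|\mathcal H'|\ge(\alpha-k\beta)\mu N\ge\alpha\mu N/2$. Let $\mathcal C$ be the canonical matching of the cores of $r$-sunflowers in $\mathcal H'$. By maximality and (F3), at most $\Delta N\le\alpha\mu N/4$ members of $\mathcal H'$ are disjoint from $\bigcup\mathcal C$. Hence $k\mu|\mathcal C|\ge\alpha\mu N/4$, that is, $|\mathcal C|\ge2\beta N$.

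*Case 1: at most $\delta N$ members of $\mathcal C$ miss $S$.* List one literal from each of them. The other members of $\mathcal C$ form the required matching, and we stop.

*Case 2: more than $\delta N$ members of $\mathcal C$ miss $S$.* For each, pick an $r$-sunflower in $\mathcal H'$ with that core. A sunflower has at most $kr$ literals. Each of these lies in at most $\mu$ members of $\mathcal H$, and each such member contains at most $k$ members of $\mathcal C$. So each picked sunflower meets at most $k^2r\mu$ of them, itself included.

We can therefore select $q=\lceil\delta N/(k^2r\mu)\rceil$ cores whose sunflowers are pairwise disjoint. List one literal from each. The family

$$\{e\setminus f : f\text{ is a selected core},\ f\subseteq e\in\mathcal H'\}$$

is sound, because $S$ meets $e$ and misses $f$. It contains a matching of size $qr$. Add its canonical matching, of size at least $qr/k$, to $\mathcal M$.

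Case 2 occurs at most $kN/(qr)$ times, which is a bounded number. Each occurrence costs $\lambda(q/N)N+o(N)$, so by (1) they cost at most $(\gamma'/4+o(1))N$ in all. Case 1 adds at most $(\gamma'/8+o(1))N$. The process ends either in Case 1 or with $|\mathcal M|\ge\beta N$, at a total cost below $\gamma'N/2$. ∎

**Lemma 5.** *For each $\varepsilon>0$ there is $d$ such that the following holds for all large $N$. Let $S$ be a set of literals and $A$ a set of atoms. For each $a\in A$, let $S_a\subseteq S$ meet every clause of $a$. Then there are a family $\mathcal K$, sound for $S$ and of cost at most $\varepsilon N$, and sets $T_a\subseteq S_a$ of size at most $d$, such that every clause of every $a\in A$ is covered by $\mathcal K$ or meets $T_a$.*

*Proof.* Choose $\varepsilon_0\in(0,1/k)$ with $k(\varepsilon_0+2\lambda(k\varepsilon_0))<\varepsilon$. Let $\gamma$ be given by Lemma 4 for $j=k$ and $\varepsilon_0$.

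We proceed in $k$ phases. We maintain a family $\mathcal K$ sound for $S$, a set $F$ of literals, and a set $E_a$ of literals for each $a\in A$. All are initially empty, and $\mathcal K$ will always contain $\{x\}$ for every $x\in F\cap S$.

A clause $c$ of $a$ is *open* if it is not covered by $\mathcal K$ and misses $E_a\cap S_a$. In that case $c\setminus(F\cup E_a)$ is a *residue* of $a$. Every residue meets $S_a$, since a literal of $c\cap S_a$ can lie in neither $F$ nor $E_a$ when $c$ is open.

After $i$ phases the following will hold, for a constant $d_i$.

1. Every residue has size at most $k-i$.
2. $|E_a|\le d_i$.
3. The sets $E_a$ and $E_a\cap S_a$ are computable in polylogarithmic space from $a$ and at most $d_i$ further bits. One procedure serves for all $a$. Its oracles $\mathcal O$ are the objects $\mathcal K^*$, $X$ and $X\cap S$ chosen, as described below, in those $i$ phases.

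These hold initially with $d_0=0$. For the next phase, take $\mathcal K^*$ from Lemma 4 for $S$ and $\mathcal O$. Call a residue *new* if $\mathcal K^*$ does not cover it. Let $\tau$ be a constant, to be fixed shortly. Start with $X=M=\emptyset$. While some $a\in A$ has $\tau$ pairwise disjoint new residues that avoid $X$, add $a$ to $M$ and the literals of these residues to $X$.

At the end $|M|\le N/\tau$. Let $\mathcal L$ be the family of all residues of atoms in $M$; it is sound for $S$. To describe $\mathcal L$ given $\mathcal O$, we list $M$ and supply $d_i$ bits for each of its members. This costs $(\lambda(1/\tau)+O(d_i/\tau)+o(1))N$, and we fix $\tau$ so large that this is at most $\gamma N$. The residues chosen in the loop form a matching in $\mathcal L$ of clauses not covered by $\mathcal K^*$. By $(*)$, $|X|\le k\varepsilon_0N$.

For each $a$, take the canonical matching of its new residues that avoid $X$. It has fewer than $\tau$ members. Add their literals to $E_a$, with one bit for each to record whether it is in $S_a$. Then add $X$ to $F$, and add $\mathcal K^*$ and the singletons from $X\cap S$ to $\mathcal K$.

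Properties 2 and 3 now hold with $d_{i+1}=d_i+k\tau$. If a clause is still open, its old residue was new, and so met either $X$ or the matching just added. The residue has therefore shrunk, which gives Property 1.

After $k$ phases any residue would be empty, although it must meet $S_a$. So no clause is open, and we take $T_a=E_a\cap S_a$ and $d=d_k$. The family $\mathcal K$ is determined by the objects $\mathcal K^*$, $X$ and $X\cap S$ of the $k$ phases. Their total cost is at most $k(\varepsilon_0+2\lambda(k\varepsilon_0))N+o(N)\le\varepsilon N$. ∎

We next define how a set of literals is recovered from a family $\mathcal K$. Let $\mathcal U_{\mathcal K}(X)$ be the greatest unfounded set wrt $X$ when the clauses covered by $\mathcal K$ are disregarded, and let

$$\mathcal W_{\mathcal K}(X)=\Phi^+(X)\cup\mathcal U_{\mathcal K}(X)\cup\{x:\{x\}\in\mathcal K\}.$$

Fix an integer $u\ge0$. For a set $B$ of literals, let $\Gamma(B)$ be the *undirected* graph on the sets of at most $u$ literals in which $X$ is joined to $X\cup\{x\}$ whenever $x\in\mathcal W_{\mathcal K}(B\cup X)\setminus X$. Put

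$$\mathit{cl}(B)=B\cup\bigcup\{\mathcal W_{\mathcal K}(B\cup X) : X\text{ is connected to }\emptyset\text{ in }\Gamma(B)\}$$

and $\mathit{Dec}(\mathcal K,u,t)=\mathit{cl}^{\,t}(\emptyset)$. Every set connected to $\emptyset$ in $\Gamma(B)$ is contained in $\mathit{cl}(B)$. Making inference steps undirected so that (F1) applies is also the idea behind symmetric Datalog (Egri et al. 2007).

**Lemma 6.**

1. *If $S$ is justified and $\mathcal K$ is sound for $S$, then $S\cup\mathit{Dec}(\mathcal K,u,t)$ is justified.*
2. *Given oracles for $\mathcal K$ and $X$, membership in $\mathcal W_{\mathcal K}(X)$ is decidable in space $o(N)$.*
3. *Let $u\le\eta N$, where $0<\eta\le1$. Given an oracle for $\mathcal K$, membership in $\mathit{Dec}(\mathcal K,u,t)$ is decidable in space $t\cdot(O(\lambda(\eta)N)+o(N))$.*

*The implied constants and rates depend only on $k$.*

*Proof.* Part 1. Let $S'\supseteq S\cup X$ be justified. Since $S$ meets every covered clause, $\mathcal U_{\mathcal K}(X)$ is unfounded wrt $S'$. Also, $x\in S$ whenever $\{x\}\in\mathcal K$. By Lemma 1, $S'\cup\mathcal W_{\mathcal K}(X)$ is justified. Exploring each graph $\Gamma(B)$ outwards from $\emptyset$ builds $S\cup\mathit{Dec}(\mathcal K,u,t)$ from $S$ by finitely many steps of this kind.

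Part 2. Only $\mathcal U_{\mathcal K}$ needs attention. Form a definite program as follows. For each clause $c$ of $a$ that is not covered and misses $X$, include a rule with head $a$ and body $\{b:\mathit{not}\ b\in c\}$. The models of this program correspond to the complements of the unfounded sets. So $\mathit{not}\ a\notin\mathcal U_{\mathcal K}(X)$ iff $a$ is in its least model.

Let $g=\lfloor\log_2N\rfloor$. On the sets of at most $(3k+4)N/\sqrt g$ atoms, join $M$ to $M\cup\{a\}$ by an undirected edge when $M$ contains the body of a rule for $a$. Every set connected to $\emptyset$ lies in the least model.

Conversely, for each atom of the least model choose a rule that first derives it, and draw edges from the atom to that rule's body. This gives an acyclic graph of out-degree at most $k$. By Lemma 2, each singleton of the least model is connected to $\emptyset$. The sets have codes of $o(N)$ bits by (F4), so (F1) gives the bound.

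Part 3. To test membership in $\mathit{cl}(B)$, enumerate the codes of the sets $X$, and use (F1) and Part 2. This takes space $O(\lambda(\eta)N)+o(N)$, apart from queries to $B$. Those are answered recursively, to depth $t$. ∎

Large components are handled by finding a range of sizes that few literals occupy.

**Proposition 7.** *Let $0<\varepsilon<1$ and let $N$ be large. For every justified set $S$ there are a family $\mathcal K$, sound for $S$ and of cost at most $\varepsilon N$, and integers $u,t\le N$, such that $S\subseteq\mathit{Dec}(\mathcal K,u,t)$. Moreover, the procedure of Lemma 6 decides membership in this set in space $O(\varepsilon N)$, with a constant independent of $\varepsilon$.*

*Proof.* Fix a justification of $S$. Apply Lemma 5 with $\varepsilon/2$, taking $A=\{a:\mathit{not}\ a\in S\}$ and letting $S_a$ be the set of successors of $\mathit{not}\ a$. We obtain $\mathcal K$, the sets $T_a$, and $d$, where we may assume $d\ge k$. Delete the edges from each $\mathit{not}\ a$ to literals outside $T_a$.

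The remaining graph has out-degree at most $d$. Ranks are constant on cycles, so each strongly connected component is either a single atom without a loop or a set of negative literals. In both cases each of its members $x$ satisfies

$$x\in\mathcal W_{\mathcal K}(\mathit{pre}(x)). \tag{2}$$

Indeed, for an atom, $\mathit{pre}(x)$ is a body. For a negative component, every uncovered clause of one of its atoms meets the component or $\mathit{pre}(x)$.

Choose $\delta\in(0,1)$ with $\lambda(\delta)<\varepsilon/2$. Let $g_0=1$. Given $g_i$, put $t_i=2^{g_i+1}+1$, and choose $g_{i+1}>g_i$ so large that $\eta_i=(3d+4)/\sqrt{g_{i+1}}$ satisfies $\eta_i\le1$ and $t_i\lambda(\eta_i)\le\varepsilon$.

The intervals $(N/2^{g_{i+1}},\,N/2^{g_i}]$ are disjoint. Hence, for some $i<\lceil1/\delta\rceil$, the components with size in the $i$th interval contain at most $\delta N$ literals altogether. Add these literals to $\mathcal K$ as singletons, and delete their outgoing edges. The family $\mathcal K$ is still sound for $S$, it costs at most $\varepsilon N$, and (2) still holds.

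Every component is now either *small*, of size at most $N/2^{g_{i+1}}$, or *large*, of size above $N/2^{g_i}$. Order the components so that edges between them lead to earlier ones. There are at most $2^{g_i}$ large components. They cut the order into at most $t=t_i$ segments, each of which is one large component or a run of small ones. Let $u=\lfloor\eta_iN\rfloor$.

Suppose $B$ contains all segments before a given one. We claim that $\mathit{cl}(B)$ contains that segment too. For a large component this follows from (2), using $X=\emptyset$. For a run of small components, apply Lemma 2 to the subgraph it induces. By (2), each move is an edge of $\Gamma(B)$, so every singleton from the segment is connected to $\emptyset$.

Thus $S\subseteq\mathit{Dec}(\mathcal K,u,t)$. Since $t$ is bounded in terms of $k$ and $\varepsilon$, and $t\lambda(\eta_i)\le\varepsilon$, Lemma 6 gives the space bound. ∎

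## 4 Results

We return to arbitrary programs for the first theorem. Let $\pi\in D$ be a part. We say that $\mathcal V_{D,Z,h}$ is *correct for $\pi$ on $\mathcal G$* if $\mathit{lfp}(\mathcal V_{D,Z,h})\cap\pi=\mathit{WF}\cap\pi$ for every program with dependency graph $\mathcal G$ and every interpretation of its floor.

**Theorem 8.** *Let $\mathcal G$ be any dependency graph, $D$ a set of parts, $Z\subseteq D$ a set of negative parts, $h\ge0$, and $\pi\in D$. Then $\mathcal V_{D,Z,h}$ is correct for $\pi$ on $\mathcal G$ iff every admissible walk from $\pi$*

*(a) has no $h+1$ consecutive positions outside $D$, and*

*(b) has only finitely many positions in $D\setminus Z$.*

*Proof.* **Sufficiency.** Let $X=\mathit{lfp}(\mathcal V)$ and $L\in\mathit{WF}\cap\pi$. By Lemma 3, we need only show $L\in X$.

Fix a justification of $\mathit{WF}$. Any walk in it from $L$ projects to a walk from $\pi$ in the part graph, and this projection is admissible. Indeed, rank decreases from one block to the next, so there are finitely many blocks. And a proposition has at most one literal in $\mathit{WF}$, with a single rank, so it occurs in at most one block. Hence (a) and (b) apply to walks from $L$.

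Let $R$ be the set of literals in $D\setminus X$ that are reachable from $L$, possibly by the empty walk. Suppose $R\ne\emptyset$, and take $K\in R$ of least rank. While a nonempty walk leads from $K$ to a member of $R\setminus Z$, replace $K$ by that member. The rank remains least, and by (b) the process stops.

Let $Y$ be the set of members of $R$ reachable from the final $K$ by nonempty walks. Then $Y\subseteq Z$, and all members of $Y$ have the same rank as $K$. Consequently, every literal on a walk from $K$ to $Y$ is negative.

For $M$ reachable from $K$ by a nonempty walk, let $\ell(M)$ be the greatest number of positions in a walk from $M$ that stays outside $D$. Thus $\ell(M)=0$ for $M\in D$, and $\ell(M)\le h$ by (a). We show by induction on $\ell=\ell(M)$ that

$$M\in X^{\ell}\cup Y^{\ell},\quad\text{and}\quad M\in X^{\ell}\text{ if no walk, even an empty one, leads from }M\text{ to }Y.$$

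For $\ell=0$ this holds by the definition of $Y$. For $\ell>0$, the successors of $M$ have smaller values of $\ell$. If $M$ does not reach $Y$, neither do its successors, so $M\in\Phi(X^{\ell-1})\setminus D\subseteq X^\ell$. If $M$ reaches $Y$, then $M$ is negative, so $M\in\Phi^-(X^{\ell-1}\cup Y^{\ell-1})\setminus D\subseteq Y^\ell$.

If $Y=\emptyset$, the successors of $K$ lie in $X^h$, and so $K\in\mathcal V(X)=X$. If $Y\neq\emptyset$, the successors of its members lie in $X^h\cup Y^h$, and so $Y\subseteq\mathcal V(X)=X$. Both conclusions contradict the definition of $R$. Hence $R=\emptyset$ and $L\in X$.

**Necessity.** Let $\pi_0,\pi_1,\dots$ be an admissible walk with $\pi_0=\pi$. Take one constant for each block. Let $a_i$ be the atom that has the predicate of $\pi_i$ and, in every argument, the constant of the block of position $i$. By admissibility, atoms from different blocks are different. Let $L_i$ be the literal on $a_i$ that belongs to $\pi_i$.

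We build a program as follows.

- For each step of the walk, include $a_i\text{ :- }a_{i+1}$ if $\pi_i$ and $\pi_{i+1}$ have the same sign, and $a_i\text{ :- }\mathit{not}\ a_{i+1}$ otherwise.
- If the walk ends at a positive position, include its atom as a fact.
- For each edge of $\mathcal G$, include a rule that has this dependency and a false floor atom in its body.

Rules of the last kind contribute no bodies or clauses, but they make the dependency graph exactly $\mathcal G$.

Every $L_i$ is in $\mathit{WF}$, by backward induction over the finitely many blocks. An atom follows from its only body. The literals of a negative block are unfounded once the first literal of the next block, if there is one, is known. Moreover, for each step and every set $X$,

$$L_i\in\Phi(X)\quad\text{implies}\quad L_{i+1}\in X, \tag{3}$$

because $\{L_{i+1}\}$ is the only body of $a_i$ when $L_i$ is positive, and a clause of $a_i$ when $L_i$ is negative.

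Assume $\mathcal V$ is correct, so that $L_0\in\mathit{lfp}(\mathcal V)$. Consider any $L_i\in\mathit{lfp}(\mathcal V)$, and let $X$ be the first stage of the iteration with $L_i\in\mathcal V(X)$. Then $L_i\in\Phi(X^h\cup Y^h)$ for some $Y\subseteq Z\cap\mathcal V(X)$, and we can take $Y=\emptyset$ if $L_i\notin Z$.

A literal outside $D$ lies in $X^e\cup Y^e$ only if $e\ge1$ and it lies in $\Phi(X^{e-1}\cup Y^{e-1})$. Repeated use of (3) therefore shows two things. Position $i$ is followed by at most $h$ consecutive positions outside $D$. And the next position $j$ in $D$, if there is one, has $L_j\in X\cup Y$.

So $L_j$ enters the iteration no later than $L_i$, and strictly earlier if $L_i\notin Z$. Starting from $L_0$, this argument reaches every position in $D$, which proves (a). Since ordinals cannot decrease infinitely often, it also proves (b). ∎

The first consequence is the exact range of Maher's operator. His main theorem is the case in which no edge is violated.

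**Corollary 9.** *Let $s:\mathcal Q\to\{+1,-1\}$ be arbitrary. Then $\mathcal{UU}^s$ is correct for $p^{s(p)}$ on $\mathcal G$ iff, for every violated edge $q\to r$ with $q$ reachable from $p$ (possibly $q=p$), $r$ is a proposition that lies on every path from $p$ to $q$.*

*Proof.* Here $D\setminus Z$ contains only positive parts, so (b) always holds. Condition (a) says that no admissible walk leaves $D_s$. A walk first leaves $D_s$ along a violated edge $q\to r$. Under the stated condition, the proposition $r$ has already occurred with the opposite sign, so the walk is not admissible.

If the condition fails for $q\to r$, take a simple path from $p$ to $q$, avoiding $r$ if $r$ is a proposition, and append this edge. The corresponding walk from $p^{s(p)}$ repeats no proposition, so it is admissible, and it leaves $D_s$. ∎

For example, the program with rules $p\text{ :- }\mathit{not}\ q$ and $q\text{ :- }q,p$ has no signing. Yet the corollary applies with $s(p)=+1$ and $s(q)=-1$.

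For unsigned programs, Maher proposes to keep every part reachable from the query. By Theorem 8, this is optimal for $h=0$ when there are no propositions. The example shows that it need not be optimal otherwise.

**Corollary 10.** *The well-founded and Fitting semantics agree on $\pi$, for all programs with graph $\mathcal G$ and all floors, iff there is no infinite admissible walk from $\pi$.*

*Proof.* Let $D$ contain all parts, and let $Z=\emptyset$ and $h=0$. Then $\mathcal V=\Phi$. ∎

Under a signing $s$, an infinite admissible walk from $p^{s(p)}$ ends in an infinite chain of positive dependencies among negatively signed predicates. Maher's hypothesis that $p$ avoids negative unfoundedness excludes such chains, so his other theorem follows as well.

**Corollary 11.** *Let $\mathcal G$ be finite, and let $Z$ consist of all negative parts of the half in use.*

1. *If $s$ violates an edge of every directed cycle of $\mathcal G$, then $\mathcal V_{D_s,Z,|\mathcal Q|}$ is correct on $\mathcal G$ for every $\pi\in D_s$.*
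2. *Suppose $\mathcal G$ is strongly connected and has no propositions, and let $\pi$ be a part. Some half containing $\pi$ gives a correct operator, for some $h$, iff $\mathcal G$ has a signing or some $s$ violates an edge of every directed cycle.*

*Proof.* Again (b) is automatic. Consecutive positions outside $D_s$ are joined by edges that $s$ does not violate. In Part 1 these edges form no cycle, which gives (a).

In Part 2, sufficiency follows from Part 1 and Corollary 9, after replacing $s$ by $-s$ if necessary. For necessity, suppose there is no signing, and let $p$ be the predicate of $\pi$. Two walks from $p$ to some predicate have different products of signs, since otherwise these products would define a signing. By strong connectivity, some closed walk through $p$ has product $-1$, and so every part is reachable from $\pi$. A cycle with no violated edge then gives a reachable cycle outside $D_s$. All finite walks are admissible, so (a) fails for every $h$. ∎

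In particular, if a finite $\mathcal G$ has no cycle of positive edges, the positive parts alone suffice. Theorem 8 also saves parts in signed programs. In Maher's metaprogram for defeasible logic, take $\mathcal Q=\{\texttt{defeasibly},\texttt{overruled},\texttt{defeated}\}$ as he does. His theorem keeps three parts, whereas $D=\{\texttt{defeasibly}^{+1}\}$, $Z=\emptyset$ and $h=2$ already satisfy (a) and (b).

On the other hand, a predicate of positive arity with both a positive and a negative loop needs both of its parts, for every $h$. The second theorem passes this limit by giving up explicit tables.

**Theorem 12.** *For each fixed $k$ there is a deterministic algorithm for the following task. Its read-only input, of length $m$, consists of a literal, an interpretation of the floor, and a finite ground program with $n$ non-floor atoms and at most $k$ non-floor literals in each rule body. It decides whether the literal is in $\mathit{WF}$, using $o(n)+O(\log m)$ bits of work space.*

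*Proof.* The oracle for $P$ can be implemented in space $O(\log m)$, and only one call to it is active at a time. We count the remaining space.

For a budget $b$, a *state* consists of a procedure defining a family $\mathcal K$, together with integers $u$ and $t$. We require that the state can be written in $b$ bits. We also require that every membership query for $\mathcal K$, and for $\mathit{Dec}(\mathcal K,u,t)$ by the procedure of Lemma 6, halts within space $b$. By simulation with a step counter, the states can be recognized and enumerated in space $O(b+\log N)$.

Try $b=1,2,\dots$ in turn. For each $b$, begin with a state that has $t=0$, and repeat the following steps.

1. Let $S_0$ be the set decoded from the current state, and let $S=S_0\cup\mathcal W(S_0)$. Neither set is stored. Membership is tested on demand by Lemma 6, noting that $\mathcal W=\mathcal W_\emptyset$.
2. If $S=S_0$, report whether the input literal is in $S_0$, and halt.
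3. Otherwise, search for a state $(\mathcal K',u',t')$ such that $\mathcal K'$ is sound for $S$ and $S\subseteq\mathit{Dec}(\mathcal K',u',t')$. Make it the current state, and erase the old one.

If a required state does not exist, start again with the next budget. At most two states are held at once, so the space used is $O(b)+o(N)$.

We claim that $S_0$ is always justified. It is initially empty. If $S_0$ is justified, so is $S$, by Lemma 1. The next set equals $S\cup\mathit{Dec}(\mathcal K',u',t')$, which is justified by Lemma 6.

The sets $S_0$ grow strictly, so each budget is used for finitely many steps. On halting, $S_0$ is justified and closed under $\mathcal W$. By Lemma 1 and the leastness of $\mathit{WF}$, it equals $\mathit{WF}$.

Some budget always succeeds, since $S$ can be described by listing its singletons, with $t=1$. Now let $\varepsilon>0$ be small and $N$ large. By Proposition 7, the search in Step 3 cannot fail once $b\ge C'\varepsilon N$, where $C'$ does not depend on $\varepsilon$. The algorithm does not depend on $\varepsilon$ either, so its final budget is $o(N)$. ∎

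For a fixed Datalog$^\neg$ program, the oracle for the ground program can be answered from the database in logarithmic space, and no grounding has to be stored. Suppose the non-floor predicates have arity at most $\rho$, where $\rho\ge1$, and there are $\nu$ constants. Then ground queries can be answered in $o(\nu^\rho)$ bits. This is less than the bit table of a single part of one predicate of arity $\rho$.

The algorithm is of theoretical interest only. Its space bound gives a running time of $2^{o(n)}m^{O(1)}$, and the bound on bits per atom that our proof provides tends to zero very slowly. We leave open whether $o(n)$ bits can be achieved in polynomial time, and whether the bound on the size of bodies can be removed.

## Appendix A: Pebbling

For acyclic graphs of bounded degree, sublinear pebbling is due to Hopcroft et al. (1977). The reversible version follows from Dymond and Tompa (1985) and Chan (2013). We use the same two strategies as that line of work, in a form that allows small strongly connected components.

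*Proof of Lemma 2.* Order the components so that edges between them lead to earlier ones. Assign a component to group number $\lfloor2^gv/N\rfloor$, where $v$ is the number of vertices in earlier components. This gives $2^g$ consecutive groups, possibly empty, each with at most $2N/2^g$ vertices. Make them the leaves of a complete binary tree, and identify each node with the union of the leaves below it. Every set $\mathit{pre}(x)$ has size at most $w=dN/2^g$.

For a node $A$, an *$A$-move* adds or removes some $x\in A$, and requires only that $\mathit{pre}(x)\cap A$ be present. Let $c(A)$ be the least number such that every singleton in $A$ can be reached from $\emptyset$ by $A$-moves through sets of size at most $c(A)$.

Moves are reversible. A sequence of moves also remains legal when a fixed set is added to all its terms, if we omit the moves that then do nothing. So any nonempty $Y\subseteq A$ can be built, or removed, through sets of size at most $|Y|-1+c(A)$.

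For a leaf, $c(A)\le|A|$: add the vertices in order up to $x$, and then remove the others in reverse order.

Now let $A$ have children $A_1$ (earlier) and $A_2$ (later), with $e$ edges from $A_2$ to $A_1$. A singleton in $A_1$ needs only $A_1$-moves. A singleton in $A_2$ can be reached in two ways. We may build the set of targets of the $e$ edges, perform the $A_2$-moves, and remove the targets. Alternatively, we may build $\mathit{pre}(y)\cap A_1$ before each $A_2$-move on a vertex $y$, and remove it afterwards. These give

$$c(A)\le e+\max(c(A_1),c(A_2)),\qquad c(A)\le c(A_1)+c(A_2)+w.$$

Let $\alpha=1/\sqrt g$, and let $m(A)$ be the number of edges inside $A$. We claim that a node of height $i$ satisfies

$$c(A)+w\le\alpha\,m(A)+\beta_i,\qquad\text{where }\beta_i=(2-\alpha)^i(d+2)N/2^g.$$

This holds for leaves. For an inner node, the two inequalities and the induction hypothesis give

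$$c(A)+w\le\alpha(m(A)-e)+e+\beta_{i-1},\qquad c(A)+w\le\alpha(m(A)-e)+2\beta_{i-1}.$$

Taking $\alpha$ times the first plus $1-\alpha$ times the second proves the claim.

At the root, $m(A)\le dN$ and $(1-\alpha/2)^g\le\exp(-\sqrt g/2)\le2/\sqrt g$. Hence $c(A)\le(d+2(d+2))N/\sqrt g=(3d+4)N/\sqrt g$. ∎
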